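\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}

\begin{center}
{\LARGE A Short Convergence Proof for the Iterative\\[3pt] Minimization Formulation of Saddle-Point Search\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
This note gives a short proof of the local convergence theorem for the iterative minimization formulation of index-1 saddle search (Gao, Leng and Zhou, SIAM J. Numer. Anal., vol.~53, p.~1786, 2015). All four parts of the theorem follow from one first-order expansion of the optimality condition, and the Jacobian of the iteration is never calculated. The same expansion shows that each subproblem has a solution and gives the quadratic rate for $\Cl^3$ energy functions, where $\Cl^4$ was assumed before. The argument also applies to saddles of higher index.

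\medskip
\noindent{\bf Keywords}: saddle point, iterative minimization, eigenvector-following, quadratic convergence

\noindent{\bf Mathematics Subject Classification (2020)}: Primary 65K05, Secondary 65H10

\section{Introduction}

A molecular system spends most of its time near local minima of its energy function, and it typically passes from one minimum to another through a saddle point of index~1. Descent methods find the minima but move away from the saddles. A classical remedy is to climb along the lowest eigenvector of the Hessian and to descend in the other directions. Eigenvector-following \cite{CM}, the dimer method \cite{HJ} and the gentlest ascent dynamics \cite{EZ} are all of this kind.

Gao, Leng and Zhou \cite{GLZ} turned this idea into a sequence of minimization problems, called the iterative minimization formulation (IMF). Their main result \cite[Theorem~1]{GLZ} states that near an index-1 saddle the subproblem is strictly convex, that its minimizer $\Phi(x)$ depends differentiably on the current position $x$, and that the saddle is the only fixed point of $\Phi$, with zero Jacobian there. The proof treats these claims one at a time. Its longest step differentiates the optimality condition along $\Phi$. This brings in the Jacobians of $\Phi$, of the eigenvector and of two auxiliary maps, and most of the resulting terms are then shown to vanish.

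The later papers known to us either quote the theorem \cite{GZ,GLinZ} or keep this method. In particular, the same differentiation is carried out in \cite[Theorem~2]{GZZ} for a variant with a proximal penalty, which is developed further in \cite{GZZZ}.

Our aim is to remove this calculation. We linearize the optimality condition \emph{before} solving it. The linear part does not contain $x$, so the solution satisfies $\norm{\Phi(x)-x^*}\le C\norm{x-x^*}^2$, where $x^*$ is the saddle. In \cite{GLZ} the quadratic rate comes last and costs one more derivative of the energy. Here it comes first, and each part of the theorem then takes a line or two. No formula for the Hessian of the subproblem away from the saddle is needed, nor a separate argument about fixed points. The estimate also shows that the minimum is attained inside the neighborhood. In \cite{GLZ} this is inferred from strict convexity, which by itself gives only uniqueness.

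The ingredients are not new. The matrix $A$ below, the orthogonality relation that cancels $x$, and the use of the implicit function theorem all appear in \cite{GLZ}. The fact that the variation of the eigenvector has no first-order effect at a stationary point also underlies the stability results in \cite{EZ} and \cite[Lemma~1]{LO}. Reading a quadratic rate off a Taylor remainder is the usual way to analyze Newton-type methods \cite{OR}, and Du and Shi \cite{DS} do so for a different saddle search method based on a cubic model. What we contribute is the shorter route from these ingredients to the theorem.

Section~2 reviews the IMF and the two standard facts that we use. Section~3 contains the proof. Section~4 treats higher index, Section~5 gives two examples on the limits of the theorem, and Section~6 concludes.

\section{Review of the iterative minimization formulation (IMF)}

Let $V\in\Cl^3(\Real^d;\Real)$. Denote its Hessian by $H(x)$ and the eigenvalues of $H(x)$ by $\lambda_1(x)\le\dots\le\lambda_d(x)$. A point $x^*$ is an \emph{index-1 saddle point} if
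\[
\nabla V(x^*)=0,\qquad \lambda_1(x^*)<0<\lambda_2(x^*)\le\dots\le\lambda_d(x^*).
\]
Nondegeneracy is thus part of the definition. It is used tacitly in \cite{GLZ} and cannot be dropped (see \S\ref{ssec:deg}).

Let $v(x)$ be a unit eigenvector for $\lambda_1(x)$, and introduce the orthogonal projections
\[
P=P(x)=v(x)v(x)^\tr,\qquad Q=Q(x)=I-P(x).
\]
Fix real numbers $\alpha$ and $\beta$. Since $y-vv^\tr(y-x)=Px+Qy$ and $x+vv^\tr(y-x)=Qx+Py$, the objective function of \cite{GLZ} is
\begin{equation}\label{eqn:L}
L(y;x)=(1-\alpha)V(y)+\alpha V(Px+Qy)-\beta V(Qx+Py).
\end{equation}
One step of the IMF replaces $x$ by a local minimizer of $L(\cdot\,;x)$.

Beyond elementary calculus we need two textbook facts, both of which the original proof uses as well.

\begin{proposition}\leavevmode
\begin{enumerate}
\item[(a)] (Implicit function theorem.) Let $F(y,x)\in\Real^n$ be $\Cl^1$ near $(y_0,x_0)\in\Real^n\times\Real^d$, with $F(y_0,x_0)=0$ and $F_y(y_0,x_0)$ invertible. Then there is a $\Cl^1$ map $\varphi$, defined near $x_0$, such that $\varphi(x_0)=y_0$ and $F(\varphi(x),x)=0$.
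\item[(b)] If $\lambda_i(x_0)$ is simple, then $\lambda_i(x)$ is simple for $x$ near $x_0$, and the orthogonal projection onto its eigenspace is $\Cl^1$ in $x$.
\end{enumerate}
\end{proposition}

Part (b) follows from the continuity of eigenvalues and from (a), applied to the equations $H(x)u=\mu u$, $u^\tr u=1$ in the unknowns $(u,\mu)$; see \cite{Magnus}.

\section{The linearization argument}

\subsection{The quadratic case}\label{ssec:quad}
The idea is visible when $V(z)=\frac12z^\tr Hz$ has an index-1 saddle at $0$. Then $P$ and $Q$ are constant and $V(Px+Qy)=V(Px)+V(Qy)$, so
\[
L(y;x)=V(Qy)+(1-\alpha-\beta)V(Py)+\text{terms independent of }y .
\]
For $\alpha+\beta>1$ the first two terms make a positive definite quadratic form in $y$, and the minimizer is $0$ for every $x$. For a general $V$, we shall see that $\nabla_yL$ differs from the gradient of this form only by terms of second order.

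\subsection{Convergence result}
The following is \cite[Theorem~1]{GLZ}, slightly strengthened. Part (iii) needs no assumption about other stationary points of $V$, and the estimate \eqref{eqn:rate} is added.

\begin{theorem}\label{thm:main}
Let $x^*$ be an index-1 saddle point of $V\in\Cl^3(\Real^d;\Real)$, and let $\alpha+\beta>1$. There is a constant $C$ such that the following hold for every sufficiently small open ball $\U$ centered at $x^*$.
\begin{enumerate}
\item[(i)] $L(\cdot\,;x^*)$ has a strict local minimum at $x^*$.
\item[(ii)] For each $x\in\U$, the function $L(\cdot\,;x)$ is strictly convex on $\U$ and has exactly one minimizer $\Phi(x)$ in $\U$.
\item[(iii)] The only fixed point of $\Phi:\U\to\U$ is $x^*$.
\item[(iv)] $\Phi$ is $\Cl^1$ on $\U$, its Jacobian satisfies $\Phi_x(x^*)=0$, and
\begin{equation}\label{eqn:rate}
\norm{\Phi(x)-x^*}\le C\norm{x-x^*}^2\qquad(x\in\U).
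\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Translate so that $x^*=0$, and write $H_*,P_*,Q_*$ for the values of $H,P,Q$ at $0$. The gradient of \eqref{eqn:L} in $y$ is
\[
G(y,x)=(1-\alpha)\nabla V(y)+\alpha\,Q\nabla V(Px+Qy)-\beta\,P\nabla V(Qx+Py).
\]
Since $\lambda_1(0)$ is simple, $P$ is $\Cl^1$ near $0$, and so $G$ is $\Cl^1$ near $(0,0)$. Substitute $\nabla V(z)=H_*z+O(\norm{z}^2)$ and $P=P_*+O(\norm{x})$. Up to an error $O(\norm{x}^2+\norm{y}^2)$, this turns $G$ into
\[
(1-\alpha)H_*y+\alpha\,Q_*H_*(P_*x+Q_*y)-\beta\,P_*H_*(Q_*x+P_*y).
\]
Both terms in $x$ vanish, because $H_*$ commutes with $P_*$ and $P_*Q_*=Q_*P_*=0$. Therefore
\begin{equation}\label{eqn:key}
G(y,x)=Ay+O(\norm{x}^2+\norm{y}^2),\qquad A=H_*-(\alpha+\beta)H_*P_* .
\end{equation}
The symmetric matrix $A$ has eigenvalues $(1-\alpha-\beta)\lambda_1(0),\lambda_2(0),\dots,\lambda_d(0)$, all positive.

By \eqref{eqn:key}, $G(0,0)=0$ and $G_y(0,0)=A$. The implicit function theorem gives a $\Cl^1$ map $\varphi$ near $0$ with $\varphi(0)=0$ and $G(\varphi(x),x)=0$. In particular $\varphi(x)=O(\norm{x})$, so putting $y=\varphi(x)$ in \eqref{eqn:key} gives $A\varphi(x)=O(\norm{x}^2)$. Hence there is a constant $C$ such that, on every small enough ball $\U$ centered at $0$,
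\begin{equation}\label{eqn:phi}
\norm{\varphi(x)}\le C\norm{x}^2\le\tfrac12\norm{x}.
\end{equation}
By continuity, $\nabla_y^2L=G_y$ is also positive definite on $\U\times\U$ when $\U$ is small enough.

\smallskip
{\it Part (i)}: At $y=0$, the function $L(\cdot\,;0)$ has gradient $0$ and positive definite Hessian $A$.

{\it Part (ii)}: For $x\in\U$, the function $L(\cdot\,;x)$ has positive definite Hessian on $\U$, so it is strictly convex there. Its stationary point $\varphi(x)$ lies in $\U$ by \eqref{eqn:phi}, and is therefore its only minimizer in $\U$, local or global. Thus $\Phi=\varphi$ on $\U$.

{\it Part (iii)}: By \eqref{eqn:phi}, $\Phi(x)=x$ if and only if $x=0$.

{\it Part (iv)}: The map $\Phi=\varphi$ is $\Cl^1$, and \eqref{eqn:phi} gives \eqref{eqn:rate}, hence $\Phi_x(0)=0$.
\end{proof}

The quadratic rate, obtained in \cite[Corollary~2]{GLZ} for $V\in\Cl^4$, now needs no extra smoothness.

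\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, the iterates $x^{(k+1)}=\Phi(x^{(k)})$ converge to $x^*$ for every $x^{(0)}\in\U$, and $\Vert x^{(k+1)}-x^*\Vert\le C\Vert x^{(k)}-x^*\Vert^2$.
\end{corollary}

\begin{proof}
Apply \eqref{eqn:phi} at each step.
\end{proof}

\begin{remark}
The theorem in \cite{GLZ} asserts only that some suitable neighborhood exists, so a small ball is enough. Its conclusions also extend, as they do there, to any open convex $\U'\ni x^*$ such that $\nabla_y^2L$ is positive definite on $\U'\times\U'$ and the minimizers exist in $\U'$. Indeed, $\nabla^2_yL(x;x)=H(x)-(\alpha+\beta)H(x)P(x)$ is positive definite only if $\lambda_1(x)<0<\lambda_2(x)$. So $G$ is $\Cl^1$ on $\U'\times\U'$, and the implicit function theorem at $(\Phi(x),x)$ shows that $\Phi$ is $\Cl^1$ on $\U'$. A fixed point satisfies $0=G(x,x)=(I-(\alpha+\beta)P)\nabla V(x)$, so it is a stationary point of $V$.
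\end{remark}

\section{Saddles of higher index}

Let $s$ range over the nonempty subsets of $\{1,\dots,m\}$. Let $P_s=P_s(x)$ be the orthogonal projection onto the span of the eigenvectors for $\lambda_i(x)$, $i\in s$, and put $Q_s=I-P_s$. The objective function proposed in \cite[Section~5]{GLZ} for index $m$ is
\begin{equation}\label{eqn:Lm}
L(y;x)=\Big(1-\sum_s\alpha_s\Big)V(y)+\sum_s\alpha_sV(P_sx+Q_sy)-\sum_s\beta_sV(Q_sx+P_sy).
\end{equation}
The convergence proof is omitted there because of its length. When the negative eigenvalues are simple, the argument of Section~3 carries over directly.

\begin{theorem}\label{thm:m}
Let $x^*$ be a stationary point of $V\in\Cl^3(\Real^d;\Real)$ at which $\lambda_1<\dots<\lambda_m<0$ and all other eigenvalues are positive. Suppose that
\begin{equation}\label{eqn:ci}
c_i:=\sum_{s\ni i}(\alpha_s+\beta_s)>1\qquad\text{for } i=1,\dots,m .
\end{equation}
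Then the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor} hold for the function \eqref{eqn:Lm}.
\end{theorem}

\begin{proof}
Take $x^*=0$. Each $P_s$ is $\Cl^1$ near $0$ by part (b) of the Proposition, and $P_s(0)$ commutes with $H_*$. The substitution used before, applied to each term, gives the expansion in \eqref{eqn:key} with
\[
A=H_*-\sum_s(\alpha_s+\beta_s)H_*P_s(0).
\]
This matrix has eigenvalues $(1-c_i)\lambda_i(0)$ for $i\le m$ and $\lambda_i(0)$ for $i>m$, all positive. The rest of the proof of Theorem~\ref{thm:main} uses only the expansion, the positivity of $A$, and the fact that $G$ is $\Cl^1$.
\end{proof}

\begin{remark}
Theorem~5 in the arXiv version of \cite{GLZ} assumes $\sum_s(\alpha_s+\beta_s)>1$ in place of \eqref{eqn:ci}. This is not enough for $m\ge2$. If $\beta_{\{1\}}=2$ and all other coefficients are zero, then $A$ keeps the negative eigenvalue $\lambda_2(x^*)$ and (i) fails.
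\end{remark}

\section{Examples}

In both examples $d=2$, $x^*=0$ and $\alpha+\beta>1$.

\subsection{A degenerate stationary point}\label{ssec:deg}
For $V(x)=-\frac12x_1^2+x_2^3$, the Hessian at $0$ has eigenvalues $-1$ and $0$. The function $L(y;0)=\frac12(\alpha+\beta-1)y_1^2+y_2^3$ has no local minimum at $0$. So it is not enough in Theorem~\ref{thm:main} to have exactly one negative eigenvalue.

\subsection{The exponent two is sharp}
No lower bound on the error holds for all $V$, since $\Phi\equiv0$ in \S\ref{ssec:quad}. However, the exponent in \eqref{eqn:rate} cannot be raised for any choice of $\alpha$ and $\beta$. Take
\[
V(x)=-\tfrac12x_1^2+\tfrac12x_2^2+x_1^2x_2+x_1x_2^2,
\]
for which $A=\operatorname{diag}(\alpha+\beta-1,\,1)$. At both $x=(t,0)$ and $x=(0,t)$ we may take $v(x)=(1,-t)+O(t^2)$. Up to errors $O(t^3)$, this gives
\[
\begin{array}{c|cc|cc|c}
x&Px&Qx&\nabla V(Px)&\nabla V(Qx)&G(0,x)\\ \hline
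(t,0)&(t,-t^2)&(0,t^2)&(-t,0)&(0,t^2)&(0,-\alpha t^2)\\
(0,t)&(-t^2,0)&(t^2,t)&(t^2,0)&(0,t)&(\beta t^2,0)
\end{array}
\]
Since $G$ is $\Cl^1$ and $\Phi(x)=O(t^2)$, we have $0=G(\Phi(x),x)=G(0,x)+A\Phi(x)+o(t^2)$. Hence
\[
\Phi(t,0)=(0,\alpha t^2)+o(t^2),\qquad
\Phi(0,t)=\Big(-\frac{\beta t^2}{\alpha+\beta-1},\,0\Big)+o(t^2),
\]
and at least one of $\alpha$ and $\beta$ is nonzero.

\section{Concluding remarks}

The local theory of the IMF rests on the expansion \eqref{eqn:key}. The positivity of $A$ gives the convexity of the subproblem. The absence of a linear term in $x$ gives the invariance of a small ball, the uniqueness of the fixed point, the zero Jacobian and the quadratic rate. Any modified objective function whose gradient is $\Cl^1$ and still satisfies \eqref{eqn:key} therefore has the same local properties. This includes $L(y;x)+\rho\sum_i(y_i-x_i)^4$, the quartic proximal version of \cite{GZZ,GZZZ}. Like the original theorem, our result is local and assumes that the eigenvector and the minimizer are computed exactly.

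\end{document}
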